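# On the Price of Removing Hubs from Gaussian Data: Translation-Invariant Dissimilarities, Norms, and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In high-dimensional data a few points, called hubs, occur in a disproportionate number of nearest neighbor lists. We ask whether a better dissimilarity can remove them, when lists contain a fixed fraction of the data. For Gaussian data with any nonsingular covariance, we prove that a symmetric, tie-free, translation-invariant dissimilarity can do so only by making neighbors chaotic. Hubness vanishes over an interval of list sizes if and only if, at those sizes, every fixed amount of Gaussian noise in the query reduces the expected overlap between its original and perturbed lists to chance level. No separability, convexity, or continuity is assumed. Among independent and identically distributed features with a symmetric sub-Gaussian density, this obstruction characterizes the normal distribution: every other such marginal admits a translation-invariant dissimilarity that is both hub-free and robust. For norms on Gaussian data, a single list size suffices, and we obtain a dimension-free inequality whose exponent has the optimal order in the noise level. In that setting the neighbor graph is free of hubs exactly when it is quasirandom.

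**Keywords:** high-dimensional data, reverse nearest neighbors, hubness, dissimilarity functions, noise sensitivity, quasirandom graphs

## 1. Introduction

The number $\mathrm N_k(x)$ of *$k$-occurrences* of a point $x$ counts the data points that have $x$ among their $k$ nearest neighbors. Its mean is $k$, but in high dimensions its distribution is often very uneven. This effect is called *hubness* (Radovanović et al., 2010).

Angiulli (2018) determined the limiting distribution of $\mathrm N_k/n$ for the Euclidean distance and independent features, when $k=\varrho n$ is a fixed fraction of the sample size. He suggested that other distances with spatial centrality behave similarly, and listed the design of better dissimilarities among the uses of his analysis. This raises a question that formulas for individual distances cannot settle: how much can be gained by changing the dissimilarity?

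Removing hubs is easy if nothing else is required, since a pseudorandom function of $x-y$ does it. A useful dissimilarity should also give similar answers to two noisy measurements of the same query. Identical neighbor lists share a fraction $\varrho$ of the data, and unrelated lists share a fraction $\varrho^2$. We call neighbors *robust* if small noise keeps the expected overlap close to $\varrho$. We call them *chaotic* if every fixed amount of noise drives it to $\varrho^2$ as the dimension grows.

We study all symmetric, tie-free dissimilarities of the form $\psi(x-y)$. The class contains all norms, the fractional distances, and the Mahalanobis distances. The function $\psi$ may depend arbitrarily on the dimension and on the data distribution. There are three main results.

1. **For Gaussian data, hub-free is equivalent to chaotic** (Theorem 7). Here both properties are required for all $\varrho$ in an interval, which may be arbitrarily short. Hence translation invariance, robustness, and absence of hubs cannot hold together.

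2. **The obstruction characterizes the normal distribution** (Theorem 14). For independent and identically distributed (i.i.d.) features with a symmetric sub-Gaussian density, the three properties can be achieved together if and only if the features are not normal.

3. **For norms on Gaussian data the trade-off is quantitative** (Theorem 15). Let $H$ measure hubness at a single $\varrho$, and let $\tau$ be the noise level. The mean absolute deviation of the overlap from chance lies between $H^2$ and $C(H/\varrho^3)^{\tau/24}$, in every dimension. The exponent is optimal up to a constant factor. As a consequence, a hub-free norm has a quasirandom neighbor graph, and averaging labels over its neighborhoods gives an asymptotically constant prediction (Corollary 19).

All the results concern lists of size proportional to $n$. Fixed $k$ with $n\to\infty$ is not covered.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 contains the main results. Section 5 relates them to random graphs, and Section 6 discusses their scope. Three technical proofs are given in the Appendix.

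## 2. Related Work

Early rigorous results on hubs are due to Newman et al. (1983), for the Euclidean distance. They were later extended to sums over coordinates.

**Theorem 1 (Adapted from Newman and Rinott, 1985, cf. Theorem 3)** *Let the features be i.i.d. and continuous, and let $\mathrm{dist}(x,y)=\sum_i\omega(x_i,y_i)$, with $\omega$ fixed, symmetric, and of finite positive variance. Let $\beta$ be the correlation of $\omega(X_1,Y_1)$ and $\omega(X_1,Z_1)$, for independent features $X_1,Y_1,Z_1$. If $\beta>0$, then $\mathrm N_1\to0$ in distribution when first $d\to\infty$ and then $n\to\infty$.*

The condition $\beta>0$ expresses *spatial centrality*: some locations are closer than others to the bulk of the data. Radovanović et al. (2010) identified centrality as the source of hubs, and Low et al. (2013) stressed density gradients and boundaries. For proportional list sizes, the Euclidean limit is explicit.

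**Theorem 2 (Adapted from Angiulli, 2018, cf. Theorems 30 and 32)** *Consider the Euclidean distance and i.i.d. features with finite moments and kurtosis $\kappa>1$. As $d\to\infty$, the fraction of the population having a random point among its nearest $\varrho$ fraction converges in distribution to*
$$\Phi\Big(\tfrac12\Phi^{-1}(\varrho)\sqrt{\kappa+3}-\tfrac12Z\sqrt{\kappa-1}\Big),$$
*where $Z$ is standard normal with cdf $\Phi$.*

Both theorems use the central limit theorem for a sum over coordinates, which is unavailable for a general dissimilarity. Neither addresses the cost of removing hubs.

Alternative distances have been proposed against concentration (Aggarwal et al., 2001; François et al., 2007; Hsu and Chen, 2009), and Flexer and Schnitzer (2015) select an $L_p$ distance by its hubness. Other methods rescale distances according to the positions of the two points (Schnitzer et al., 2012), and so give up translation invariance. Munyampirwa et al. (2024) report experiments in which hubs help graph-based search. We know of no earlier impossibility theorem covering all norms or all translation-invariant dissimilarities.

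Our notion of chaos is the noise sensitivity of Benjamini et al. (1999). The spectral interpolation that transfers it between noise levels is standard (see Chatterjee, 2014), and it settles the analogue of our question for balls of a *common* radius (Lemma 5). Nearest neighbor balls have a radius that adapts to the query. The main difficulty is to show that this adaptation cannot cancel spatial centrality.

The Hermite spectrum and noise stability of convex sets are studied by De and Servedio (2019) and De et al. (2021). For norms, we use the following extension of the Gaussian correlation inequality of Royen (2014).

**Theorem 3 (Nakamura and Tsuji, 2025, cf. Theorem 1.1)** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. If $B_1,B_2$ are convex and $\int_{B_i}x\,\mathrm d\gamma=0$ for $i=1,2$, then $\gamma(B_1\cap B_2)\ge\gamma(B_1)\gamma(B_2)$.*

## 3. Notation

The data distribution has a density on $\mathbb R^d$, and $X,Y$ are independent draws from it. We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix. The symbol $\sigma(\cdot)$ denotes standard deviation, and $C$ denotes absolute constants.

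A *translation-invariant dissimilarity* is a function $\mathrm{dist}(x,y)=\psi(x-y)$, where $\psi:\mathbb R^d\to\mathbb R$ is even and Borel, and has Lebesgue-null level sets. The last condition excludes ties. Put
$$D=\psi(X-Y),\qquad B(y,t)=\{x:\psi(x-y)\le t\},\qquad g_t(y)=Pr[X\in B(y,t)].$$

Fix a *level* $\varrho\in(0,1)$. Let $r(y)$ be the least $t$ with $g_t(y)=\varrho$, and let $s$ be the least $t$ with $Pr[D\le t]=\varrho$. As in Angiulli (2018), the neighbors of $y$ and the $\varrho$-occurrences of $x$ are
$$\mathrm{NN}_\varrho(y)=B(y,r(y)),\qquad \mathrm N_\varrho(x)=Pr[x\in \mathrm{NN}_\varrho(Y)].$$
Both $\mathrm N_\varrho(X)$ and $g_s(X)$ have mean $\varrho$. We measure *hubness* and *spatial centrality* by
$$H_\varrho=\mathbf E|\mathrm N_\varrho(X)-\varrho|,\qquad S_\varrho=\mathbf E|g_s(X)-\varrho|.$$
The *overlap* of two lists is
$$O_\varrho(y,y')=Pr[X\in \mathrm{NN}_\varrho(y)\cap \mathrm{NN}_\varrho(y')].$$
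Its fixed-radius version is $O^0_\varrho(y,y')=Pr[X\in B(y,s)\cap B(y',s)]$.

These quantities describe finite samples uniformly in $d$ and $\psi$. Consider $n+1$ points that include $X$ and $Y$, and let $k=\varrho n$. Then $X$ is among the $k$ nearest neighbors of $Y$ exactly when the uniform variable $g_D(Y)$ falls below an independent $\mathrm{Beta}(k,n-k)$ variable. This event differs from $\{X\in \mathrm{NN}_\varrho(Y)\}$ with probability at most $1/(2\sqrt n)$. Adding the binomial sampling error gives $\mathbf E|\mathrm N_k(X)/n-\mathrm N_\varrho(X)|\le n^{-1/2}$.

*Gaussian data* have distribution $\mathcal N(\mu,\Sigma)$ with $\Sigma$ nonsingular. For $\tau\in(0,1]$, the noisy query $Y_\tau$ is $\mu+(1-\tau)(Y-\mu)$ plus independent $\mathcal N(0,(2\tau-\tau^2)\Sigma)$ noise. It has the same distribution as $Y$.

**Definition 4** *Consider one dissimilarity for each dimension $d$, and let $d\to\infty$. At level $\varrho$, the sequence is called:*

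- hub-free, *if $H_\varrho\to0$;*
- chaotic *(for Gaussian data), if $\mathbf E[O_\varrho(Y,Y_\tau)]\to\varrho^2$ for every $\tau\in(0,1]$;*
- robust *(for i.i.d. features), if $\lim_{\tau\to0}\liminf_{d\to\infty}\inf_{Y'}\mathbf E[O_\varrho(Y,Y')]=\varrho$. The infimum is over all $Y'$ distributed as $Y$ such that the coordinate pairs $(Y_i,Y_i')$ are i.i.d. with correlation at least $1-\tau$.*

An affine change of coordinates preserves both the class of translation-invariant dissimilarities and the class of norms. In proofs, Gaussian data are therefore taken to have the standard distribution $\gamma$.

Let $T_\lambda f(x)=\mathbf E[f(\lambda x+\sqrt{1-\lambda^2}Z)]$, with $Z\sim\gamma$. This operator multiplies the degree-$k$ Hermite component of $f$ by $\lambda^k$. Write $w_k(f)$ for the squared $L^2(\gamma)$ norm of that component, and $\|\cdot\|_p$ for the $L^p(\gamma)$ norm. We use five classical facts, valid in every dimension.

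**(G1)** We have $\mathbf E|\nabla f|^2=\sum_k kw_k(f)$ and $\mathbf E|\nabla^2f|^2=\sum_k k(k-1)w_k(f)$. Hence
$$\sigma^2(f)\le\mathbf E|\nabla f|^2\le\sigma(f)\big(\mathbf E|\nabla f|^2+\mathbf E|\nabla^2f|^2\big)^{1/2}.$$

**(G2)** For $0\le\lambda\le1$, $\|T_\lambda f\|_2\le\|f\|_{1+\lambda^2}$ (Nelson, 1973).

**(G3)** If $f,f'$ take values in $[0,1]$ and $0\le\lambda<1$, then $\mathbf E[f\,T_\lambda f']\ge(\mathbf E[f]\,\mathbf E[f'])^{1/(1-\lambda)}$. This follows from reverse hypercontractivity (Borell, 1982).

**(G4)** For $2\le p<\infty$, the map $z\mapsto T_{e^{-z}}$ extends to a holomorphic family of contractions of $L^p(\gamma)$ on the sector $|\arg z|<\pi/p$ (Stein, 1970, Chapter III). By the Marcinkiewicz–Zygmund extension theorem, the same holds for functions with values in a Hilbert space.

**(G5)** If $v$ is convex, then $a\mapsto\Phi^{-1}(\gamma\{v\le a\})$ is concave (Ehrhard, 1983).

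For standard Gaussian data, $U=(X-Y)/\sqrt2$ and $V=(X+Y)/\sqrt2$ are independent, and $D$ is a function of $U$. If $f_t$ is the indicator of $\{u:\psi(\sqrt2u)\le t\}$, then
$$g_t=T_{1/\sqrt2}f_t,\qquad \nabla g_t(y)=-\int_{B(y,t)}x\,\mathrm d\gamma,\qquad \nabla^2g_t(y)=\int_{B(y,t)}(xx^\top-I)\,\mathrm d\gamma.\tag{1}$$
An indicator has variance at most $1/4$, so the Cauchy–Schwarz inequality gives
$$|\nabla g_t|^2\le\tfrac14,\qquad|\nabla^2g_t|^2\le\tfrac12.\tag{2}$$

## 4. Results

Section 4.1 collects elementary relations among hubness, centrality, and overlap. Section 4.2 proves the impossibility theorem for Gaussian data. Section 4.3 treats other marginals, and Section 4.4 gives the quantitative result for norms.

### 4.1 On Hubness, Centrality, and Overlap

The first lemma bounds hubness and overlap in terms of centrality.

**Lemma 5** *For every translation-invariant dissimilarity, the following hold.*

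*(i) $H_\varrho\le2S_\varrho$. Moreover, $\mathbf E|O_\varrho(Y,Y')-O^0_\varrho(Y,Y')|\le2S_\varrho$ whenever $Y'$ is distributed as $Y$.*

*(ii) For Gaussian data, $0\le\mathbf E[O^0_\varrho(Y,Y_\tau)]-\varrho^2\le S_\varrho^{\tau/2}$, and*
$$H_\varrho^2\le\mathbf E[O_\varrho(Y,Y_\tau)]-\varrho^2\le3S_\varrho^{\tau/2}.$$

**Proof of Lemma 5.** (i) The balls $\mathrm{NN}_\varrho(y)$ and $B(y,s)$ are nested, so their symmetric difference has probability $|g_s(y)-\varrho|$. This gives the second claim. By the symmetry of the dissimilarity, it also gives $\mathbf E|\mathrm N_\varrho(X)-g_s(X)|\le S_\varrho$, and the first claim follows.

(ii) The standard Gaussian vectors $(X-Y)/\sqrt2$ and $(X-Y_\tau)/\sqrt2$ have correlation $1-\tau/2=2^{-\theta}$, where $\tau/2\le\theta\le1$. By (1),
$$\sum_{k\ge1}2^{-k}w_k(f_s)=\sigma^2(g_s)\le S_\varrho.$$
Since $\sum_kw_k(f_s)\le1$, Hölder's inequality yields
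$$\mathbf E[O^0_\varrho(Y,Y_\tau)]-\varrho^2=\sum_{k\ge1}2^{-\theta k}w_k(f_s)\le S_\varrho^{\theta}\le S_\varrho^{\tau/2}.$$
Together with (i), this proves the upper bounds.

For the lower bound, fix $x$ and expand the indicator of $\{y:x\in \mathrm{NN}_\varrho(y)\}$ in Hermite polynomials. The probability that $Y$ and $Y_\tau$ both lie in this set is a sum of nonnegative terms, the first being $\mathrm N_\varrho(x)^2$. Thus $\mathbf E[O_\varrho(Y,Y_\tau)]\ge\mathbf E[\mathrm N_\varrho(X)^2]\ge\varrho^2+H_\varrho^2$. ■

The remaining task is to bound centrality in terms of hubness. We start from the observation that an unreciprocated link always leads from a point of larger radius to a point of smaller radius.

**Lemma 6** *For every real $m$,*
$$Pr\big[r(X)\le m<r(Y),\ r(X)<D\le r(Y)\big]\le H_\varrho/2.\tag{3}$$
*Moreover, $Pr[r(X)<D\le r(Y)]\le2\sqrt{H_\varrho}$.*

**Proof of Lemma 6.** Let $A=\{r\le m\}$. Then
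$$\mathbf E[(\mathrm N_\varrho(X)-\varrho)1_A(X)]=Pr[X\in A,\,D\le r(Y)]-Pr[X\in A,\,D\le r(X)].$$
The contributions with $Y\in A$ cancel on exchanging $X$ and $Y$. What remains is the probability in (3). The left side is at most $H_\varrho/2$, because $\mathrm N_\varrho(X)-\varrho$ has mean zero.

Next, let $m_i$ be the $i/L$-quantile of $r(X)$ for $0<i<L$, and put $m_0=-\infty$ and $m_L=\infty$. Suppose that $r(X)<r(Y)$ and $r(Y)\in(m_{i-1},m_i]$. Then either $r(X)\le m_{i-1}<r(Y)$, or $r(X)\in(m_{i-1},m_i)$. Given $Y$, the latter event has probability at most $1/L$. Therefore
$$Pr[r(X)<D\le r(Y)]\le(L-1)H_\varrho/2+1/L.$$
Take $L=\lceil H_\varrho^{-1/2}\rceil$, or let $L\to\infty$ if $H_\varrho=0$. ■

### 4.2 On Translation-Invariant Dissimilarities for Gaussian Data

**Theorem 7** *Let $J\subseteq(0,1)$ be an open interval, and let $\varrho\in J$, $\tau\in(0,1]$, and $\varepsilon>0$. There is $\delta>0$, depending only on $J,\varrho,\tau,\varepsilon$, such that for Gaussian data in any dimension and every translation-invariant dissimilarity,*
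$$\int_JH_{\varrho'}\,\mathrm d\varrho'\le\delta\quad\Longrightarrow\quad\mathbf E[O_\varrho(Y,Y_\tau)]\le\varrho^2+\varepsilon.$$
*Furthermore, a sequence of translation-invariant dissimilarities on Gaussian data is hub-free at every level in $J$ if and only if it is chaotic at every level in $J$.*

**Proof of Theorem 7.** We combine Lemma 5 with the following lemma.

**Lemma 8** *Consider a sequence of translation-invariant dissimilarities on standard Gaussian data, in arbitrary dimensions. If $\int_JH_\varrho\,\mathrm d\varrho\to0$, then $S_\varrho\to0$ for every $\varrho\in J$.*

**Proof of Lemma 8.** Limits refer to this sequence, whose index is suppressed. Composing $\psi$ with the cdf of $D$ changes neighbor sets only by null sets. We may therefore assume that $D$ is uniform on $[0,1]$. Then $g_t(x)$ is continuous and strictly increasing in $t\in[0,1]$, and
$$\mathbf E[g_t(X)]=t,\qquad S_t=\mathbf E|g_t(X)-t|.$$

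Fix a smooth nondecreasing $\chi:[0,1]\to[0,1]$, with $\chi'>0$ exactly on $J$ and $|\chi'|,|\chi''|\le1$. Put $h_t=\chi\circ g_t$. By (2), $|\nabla h_t|\le1$ and $|\nabla^2h_t|\le1$. We write $\nabla h_D(x)$ for $\nabla h_t(x)$ evaluated at $t=D$.

Proposition 9 shows that $h_D$ takes nearly the same value at $X$ and $Y$. Propositions 10–12 deduce that each $h_t$ essentially depends on a bounded number of linear forms. In bounded dimension, the equality turns $X-Y$ into a period of $h_D$. Proposition 13 shows that only constants can have so many periods.

**Proposition 9** *$\mathbf E|h_D(X)-h_D(Y)|\to0$ and $\mathbf E|\nabla h_D(X)-\nabla h_D(Y)|\to0$.*

**Proof of Proposition 9.** At level $\varrho$, the event $r(X)<D\le r(Y)$ is the event $g_D(Y)\le\varrho<g_D(X)$. By Lemma 6,
$$\mathbf E|h_D(X)-h_D(Y)|=2\int_J\chi'(\varrho)\,Pr[g_D(Y)\le\varrho<g_D(X)]\,\mathrm d\varrho\le4\int_J\sqrt{H_\varrho}\,\mathrm d\varrho\to0.$$

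Now condition on $U$, which fixes $D$, and set
$$G(v)=h_D\big((v+U)/\sqrt2\big)-h_D\big((v-U)/\sqrt2\big).$$
The function $G$ and its first two derivatives are bounded by absolute constants. Hence (G1) gives $\mathbf E|\nabla G(V)|^2\le C\,\mathbf E[G(V)^2]^{1/2}\to0$. Since $\sqrt2\,\nabla G(V)=\nabla h_D(X)-\nabla h_D(Y)$, the second claim follows. ■

Because $t$ will be replaced by a random value, we need estimates that are uniform in $t$. We write $R=O_P(a)$ if, for each $\delta>0$, there is $K$ depending only on $\delta$ such that $Pr[|R|>Ka]\le\delta$. Let $[t]_j=2^{-j}\lfloor2^jt\rfloor$. For $\epsilon\in(0,1]$ and an independent $Z\sim\gamma$, let
$$U^\epsilon=U\cos\epsilon+Z\sin\epsilon,\qquad X^\epsilon=(V+U^\epsilon)/\sqrt2,\qquad Y^\epsilon=(V-U^\epsilon)/\sqrt2.$$

**Proposition 10** *With suprema taken over $t\in[0,1)$,*
$$\sup_t\Big(|h_t(X)-h_{[t]_j}(X)|+|\nabla h_t(X)-\nabla h_{[t]_j}(X)|\Big)=O_P(2^{-j/10}),\tag{4}$$
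$$\sup_t|\nabla h_t(X^\epsilon)-\nabla h_t(X)|=O_P(\epsilon),\tag{5}$$
$$\sup_t\Big|h_t(X^\epsilon)-h_t(X)-\tfrac{\epsilon}{\sqrt2}\langle\nabla h_t(X),Z\rangle\Big|=O_P(\epsilon^2).\tag{6}$$
*The same estimates hold with $(Y,Y^\epsilon,-Z)$ in place of $(X,X^\epsilon,Z)$.*

**Proof of Proposition 10.** See the appendix. ■

Let $q=21$, and let $\Gamma_t(x_1,\dots,x_q)\in[0,1]$ be the Gram determinant of the vectors $\nabla h_t(x_1),\dots,\nabla h_t(x_q)$. The next argument uses the idea of Bulinskaya's lemma (Bulinskaya, 1961): one free parameter cannot solve many nondegenerate random equations at once.

**Proposition 11** *Fix $t\in(0,1)$ and $\lambda\in[1/\sqrt2,1)$. Let $X_1,\dots,X_q$ be jointly Gaussian standard vectors with cross-covariances $\lambda^2I$. Then $\mathbf E[\Gamma_t(X_1,\dots,X_q)]\to0$.*

**Proof of Proposition 11.** Let $V_1,\dots,V_q$ be jointly Gaussian standard vectors with cross-covariances $(2\lambda^2-1)I$, independent of $(U,Z)$. Define $X_l,Y_l,X_l^\epsilon,Y_l^\epsilon$ as above, with $V_l$ in place of $V$. Then $\boldsymbol X=(X_1,\dots,X_q)$ has the required distribution. All the pairs $(X_l,Y_l)$ have the same dissimilarity $D$.

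We first show that
$$\Gamma_D(\boldsymbol X)\to0\quad\text{in probability.}\tag{7}$$
Fix $j$, and put
$$\epsilon=2^{-j/20},\qquad D^\epsilon=\psi(\sqrt2U^\epsilon),\qquad\hat t=[D^\epsilon]_j.$$
For each grid value $u\in2^{-j}\{0,\dots,2^j-1\}$, define
$$a_l(u)=h_u(X_l)-h_u(Y_l),\qquad b_l(u)=\tfrac12\big(\nabla h_u(X_l)+\nabla h_u(Y_l)\big).$$
These quantities do not depend on $Z$.

The triple $(D^\epsilon,X_l^\epsilon,Y_l^\epsilon)$ is distributed as $(D,X,Y)$. For all sufficiently late terms of the sequence, both expectations in Proposition 9 are at most $\epsilon^2$. Applying (4) at $X_l^\epsilon$ and $Y_l^\epsilon$, and then (5) and (6), we obtain
$$a_l(\hat t)+\sqrt2\,\epsilon\langle b_l(\hat t),Z\rangle=O_P(\epsilon^2),\qquad b_l(\hat t)-\nabla h_{D^\epsilon}(X_l^\epsilon)=O_P(\epsilon).$$
Fix $\delta,\eta>0$. Outside an event of probability $\delta$, these errors are at most $K\epsilon^2$ and $K\epsilon$ for all $l$, where $K$ depends only on $\delta$.

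Suppose that these bounds hold and that $\Gamma_{D^\epsilon}(\boldsymbol X^\epsilon)>2\eta$. If $j$ is large in terms of $K$ and $\eta$, then the grid value $u=\hat t$ has two properties:

- the Gram determinant of $b_1(u),\dots,b_q(u)$ exceeds $\eta$;
- the vector $(\langle b_l(u),Z\rangle)_{l\le q}$ lies in the cube of side $2K\epsilon$ centered at $(-a_l(u)/(\sqrt2\epsilon))_{l\le q}$.

Now fix a grid value $u$, and condition on everything except $Z$. If the first property holds, the vector in the second has a Gaussian density bounded by $\eta^{-1/2}$. A union bound over the grid gives
$$\limsup Pr[\Gamma_D(\boldsymbol X)>2\eta]\le\delta+2^j\eta^{-1/2}(2K)^{21}2^{-21j/20}.$$
Letting $j\to\infty$ and then $\delta\to0$ proves (7).

It remains to replace $D$ by the fixed value $t$. Suppose that $Pr[\Gamma_t(\boldsymbol X)>2\eta]>2\eta$ along a subsequence. By (4), there is a dyadic interval $I\ni t$, of fixed length $2^{-j}$, such that the event
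$$A=\{\Gamma_u(\boldsymbol X)\ge\eta\text{ for all }u\in I\}$$
has probability at least $\eta$ along that subsequence.

Let $\bar X$ be $\sum_lX_l$, rescaled to have distribution $\gamma$. The differences $X_l-X_{l'}$ are jointly independent of $(U,\bar X)$. Hence $U$ and $\boldsymbol X$ are conditionally independent given $\bar X$. The correlation of $U$ and $\bar X$ is
$$\lambda'=\big(2\lambda^2+2(1-\lambda^2)/q\big)^{-1/2}<1.$$
Apply (G3) to the indicator of $\{D\in I\}$ and to $Pr[A\mid\bar X]$. This gives
$$Pr[\Gamma_D(\boldsymbol X)\ge\eta]\ge Pr[\{D\in I\}\cap A]\ge(2^{-j}\eta)^{1/(1-\lambda')},$$
which contradicts (7). ■

**Proposition 12** *For each $t\in(0,1)$ there are orthogonal projections $P_t$, of rank at most $20$, such that $\mathbf E\big[(h_t(X)-\mathbf E[h_t(X)\mid P_tX])^2\big]\to0$.*

**Proof of Proposition 12.** Let $M(x)=\nabla h_t(x)\nabla h_t(x)^\top$. Let $e_q(A)$ be the sum of the principal $q\times q$ minors of a matrix $A$. By the Cauchy–Binet formula, the expected Gram determinant of $q$ i.i.d. vectors with second moment matrix $A$ is $q!\,e_q(A)$.

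The vectors in Proposition 11 can be written as $\lambda X+\sqrt{1-\lambda^2}Z_l$, with independent $Z_l\sim\gamma$. That proposition therefore shows that
$$\Psi(z):=\mathbf E\big[e_q\big(T_{e^{-z}}M(X)\big)\big]\to0\qquad\text{for }0<z\le\ln\sqrt2.$$

Newton's identities express $e_q(A)$ through $\operatorname{tr}A,\dots,\operatorname{tr}A^q$, with coefficients independent of the dimension. Since $|\operatorname{tr}A^i|\le|A|^i$ for $i\ge2$, every complex matrix satisfies
$$|e_q(A)|\le C\big(|\operatorname{tr}A|+|A|\big)^q.$$
Also, $\operatorname{tr}M=|M|\le1$. By (G4) with $p=q$, the functions $\Psi$ are holomorphic and uniformly bounded on the sector $|\arg z|<\pi/q$. Vitali's theorem now gives $\Psi(z)\to0$ for every real $z>0$.

Put $\bar M=\mathbf E[M(X)]$. For real $z>0$, the matrix $T_{e^{-z}}M-\bar M$ and its trace both have $L^2$ norm at most $e^{-z}$. The matrices $T_{e^{-z}}M$ and $\bar M$ are positive semidefinite with trace at most one. The same identities thus give $|\Psi(z)-e_q(\bar M)|\le Ce^{-z}$. Since $z$ is arbitrary, $e_q(\bar M)\to0$.

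Let $\xi_1\ge\xi_2\ge\cdots$ be the eigenvalues of $\bar M$. Choosing distinct indices one at a time shows that
$$q!\,e_q(\bar M)=\sum_{i_1,\dots,i_q\text{ distinct}}\xi_{i_1}\cdots\xi_{i_q}\ge\Big(\sum_{i\ge q}\xi_i\Big)^q.$$
Let $P_t$ project onto the leading $\min(d,20)$ eigenvectors, as in the method of active subspaces (Constantine et al., 2014). Apply the first inequality in (G1) conditionally on $P_tX$. It bounds the mean squared error by $\sum_{i\ge q}\xi_i$, which tends to zero. ■

**Proposition 13** *$\sigma(h_t(X))\to0$ for every rational $t\in(0,1)$.*

**Proof of Proposition 13.** It suffices to show that every subsequence has a further subsequence with this property.

*Passing to a limit.* Enumerate the rationals in $(0,1)$. For each term of the sequence, rotate the coordinates so that, for every $i$, the range of the projection associated with the $i$-th rational lies in the span of the first $20i$ coordinates. Append unused independent Gaussian coordinates, so that all functions are defined on $\mathbb R^{\mathbb N}$.

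The conditional expectations in Proposition 12 are $1$-Lipschitz and take values in $[0,1]$. By the Arzelà–Ascoli theorem and a diagonal argument, we may assume that they converge locally uniformly and that the projections converge. Thus $h_t\to\alpha_t$ in $L^2$ for each rational $t$. Here $\alpha_t$ is a $1$-Lipschitz function of at most $20$ linear forms in finitely many coordinates. For $t<t'$,
$$\alpha_t\le\alpha_{t'}\ \text{ everywhere},\qquad\mathbf E[\alpha_{t'}-\alpha_t]\le t'-t.\tag{8}$$

Let $L_t$ be the space of vectors $w$ such that $\alpha_t$ is constant on every line parallel to $w$. Its codimension is at most $20$. Choose a rational $t_0$ for which this codimension takes its largest value $m$. We must show that $m=0$.

*A common subspace.* Suppose that $m\ge1$. Write $\alpha_{t_0}=\beta_{t_0}\circ P$, where $P:\mathbb R^{\mathbb N}\to\mathbb R^m$ has orthonormal, finitely supported rows and kernel $L_{t_0}$. For a unit vector $e\in\mathbb R^m$, define
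$$c(e)=\mathbf E\Big[\max_{|a|\le1}\beta_{t_0}(PX+ae)-\beta_{t_0}(PX)\Big].$$
This function is continuous. It is positive because $\beta_{t_0}$ has no direction of invariance. Hence $c_0=\min_ec(e)>0$.

Let $t>t_0$ be rational, and suppose that $w\in L_t$ has $Pw\ne0$. Then $\alpha_t(x)=\alpha_t(x+aw)\ge\alpha_{t_0}(x+aw)$ for every real $a$. By (8), this forces $t-t_0\ge c_0$.

Fix a rational $t_1\in(t_0,1)$ with $t_1-t_0<c_0$. For rational $t\in[t_0,t_1]$ we have shown that $L_t\subseteq L_{t_0}$. The maximality of $m$ gives equality, so $\alpha_t=\beta_t\circ P$ for a function $\beta_t$ on $\mathbb R^m$. By (8) and the Lipschitz bound, $\beta_t(z)$ extends to a continuous function on $[t_0,t_1]\times\mathbb R^m$ that is nondecreasing in $t$.

*Periods.* Monotonicity in $t$, continuity of the limit, and convergence on finite rational grids give
$$\sup_{t\in[t_0,t_1]}|h_t(X)-\beta_t(PX)|\to0\quad\text{in probability.}$$
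The same holds for $Y$. Pass to a subsequence along which $(D,PU,PV)$ converges in distribution, with limit $(D^*,U^*,V^*)$. Then $D^*$ is uniform, $U^*$ and $V^*$ are standard Gaussian in $\mathbb R^m$, and $V^*$ is independent of $(D^*,U^*)$. By Proposition 9, almost surely on $\{t_0\le D^*\le t_1\}$,
$$\beta_{D^*}\big((V^*+U^*)/\sqrt2\big)=\beta_{D^*}\big((V^*-U^*)/\sqrt2\big).$$
By independence and continuity, $\sqrt2U^*$ is almost surely a period of $\beta_{D^*}$ on this event.

Fix $t\in(t_0,t_1]$, and draw $m+1$ independent copies of $(D^*,\sqrt2U^*)$ conditioned on $D^*\in[t_0,t]$. Their second components have densities. By Kronecker's theorem, they almost surely generate a dense subgroup of $\mathbb R^m$. Hence there are parameters $t_0\le u_0\le\dots\le u_m\le t$, and periods $p_i$ of $\beta_{u_i}$, such that $\sum_i\mathbb Zp_i$ is dense.

Alternating monotonicity and periodicity, we obtain for all $z$ and all integers $k_i$
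$$\beta_{t_0}(z)\le\beta_{u_0}(z+k_0p_0)\le\beta_{u_1}(z+k_0p_0+k_1p_1)\le\dots\le\beta_t\Big(z+\sum_ik_ip_i\Big).$$
Thus $\sup\beta_{t_0}\le\inf\beta_t$. Letting $t\downarrow t_0$ shows that $\beta_{t_0}$ is constant, which contradicts $m\ge1$. ■

**Proof of Lemma 8 (continued).** Write $J=(a,b)$, and let $t\in J$ be rational. By Proposition 13, every subsequence has a further subsequence along which $\chi(g_t(X))$ converges in probability to a constant $c$. The distance from $g_t(X)$ to $\chi^{-1}(c)$ then tends to zero in probability.

The set $\chi^{-1}(c)$ is $[0,a]$, $[b,1]$, or a single point. Since $\mathbf E[g_t(X)]=t$, it must be $\{t\}$. Therefore $S_t\to0$. The bound $|S_t-S_{t'}|\le2|t-t'|$ extends this to all $t\in J$. ■

**Proof of Theorem 7 (continued).** If no suitable $\delta$ existed, counterexamples with $\delta\to0$ would form a sequence as in Lemma 8. Then $S_\varrho\to0$, and Lemma 5(ii) would give $\mathbf E[O_\varrho(Y,Y_\tau)]\to\varrho^2$, a contradiction.

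A sequence that is hub-free throughout $J$ satisfies $\int_JH_\varrho\,\mathrm d\varrho\to0$ by bounded convergence, so it is chaotic throughout $J$. The converse is the lower bound in Lemma 5(ii). ■

### 4.3 On Non-Gaussian i.i.d. Data

We now determine how far the obstruction extends within a natural class of marginals. A variable $X_1$ is *sub-Gaussian* if $\mathbf E[e^{cX_1^2}]<\infty$ for some $c>0$.

**Theorem 14** *Let the features be i.i.d. with a fixed sub-Gaussian density that is symmetric about its mean. There is a sequence of translation-invariant dissimilarities that is hub-free and robust at every level if and only if the density is not normal.*

The construction belongs to the case $\beta=0$ in the setting of Theorem 1. It uses the classical link between zeros of a characteristic function and incompleteness of a location family (see Mattner, 1992).

**Proof of Theorem 14.** For normal features, a hub-free sequence is chaotic by Theorem 7. It is not robust, because $Y_\tau$ is an admissible perturbation in Definition 4.

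Suppose that the density is not normal, and center it at zero. Its characteristic function $\varphi$ is even and entire, of order at most two. If $\varphi$ had no zeros, Hadamard's theorem would make it the exponential of a quadratic polynomial, and the density would be normal. Hence $\varphi(\zeta)=\varphi(-\zeta)=0$ for some $\zeta=a+ib\ne0$. Define
$$\omega(u)=\operatorname{Re}\cos(\zeta u)=\cos(au)\cosh(bu),\qquad\psi(u_1,\dots,u_d)=-\frac1{\sqrt d}\sum_{i=1}^d\omega(u_i).$$
The function $\psi$ is even, analytic, and nonconstant, so its level sets are null. The variable $\omega(X_1-Y_1)$ has finite moments of all orders. For every real $y$,
$$\mathbf E[\omega(X_1-y)]=\tfrac12\operatorname{Re}\big(e^{-i\zeta y}\varphi(\zeta)+e^{i\zeta y}\varphi(-\zeta)\big)=0.$$

Given $Y$, the variables $\omega(X_i-Y_i)$ are thus independent and centered. By the law of large numbers, their average conditional variance tends to $v=\mathbf E[\omega(X_1-Y_1)^2]>0$. Their average conditional third absolute moment also has a finite limit. The Berry–Esseen theorem gives
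$$\sup_t|g_t(Y)-\Phi(t/\sqrt v)|\to0\quad\text{in probability.}$$
Hence $S_\varrho\to0$ at every level. By Lemma 5(i), the sequence is hub-free.

Now let $Y'$ be an admissible perturbation at noise level $\tau$, and put $D'=\psi(X-Y')$. Then
$$\mathbf E[(D-D')^2]=\mathbf E\big[(\omega(X_1-Y_1)-\omega(X_1-Y_1'))^2\big].$$
Let $\eta(\tau)^3$ be the supremum of the right side over admissible pairs. The two variables in it have fixed square-integrable distributions, and $Y_1-Y_1'\to0$ in probability as $\tau\to0$. By continuity and uniform integrability, $\eta=\eta(\tau)\to0$.

Chebyshev's inequality and the central limit theorem yield, uniformly in $Y'$,
$$\mathbf E[O^0_\varrho(Y,Y')]\ge\varrho-Pr[s-\eta<D\le s]-\eta\ge\varrho-(1+v^{-1/2})\eta-o(1).$$
Since $O_\varrho\le\varrho$ and $S_\varrho\to0$, robustness follows from Lemma 5(i). ■

For features uniform on an interval of length one, we may take $\zeta=2\pi$. The resulting neighbors are those of the chordal distance on the torus.

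### 4.4 On Arbitrary Norms

For norms, Theorem 7 can be strengthened in three ways. One level suffices, the bound is explicit, and the overlap is close to chance for most pairs of queries as well as on average. Define
$$\Omega_{\varrho,\tau}=\mathbf E\big|O_\varrho(Y,Y_\tau)-\varrho^2\big|.$$

**Theorem 15** *For Gaussian data in any dimension, every norm, every $\varrho\in(0,1)$, and every $\tau\in(0,1]$,*
$$H_\varrho^2\ \le\ \Omega_{\varrho,\tau}\ \le\ C\,\big(H_\varrho/\varrho^3\big)^{\tau/24}.$$

**Proof of Theorem 15.** The lower bound follows from Lemma 5(ii). The upper bound rests on two lemmas, the first of which takes the place of Lemma 8.

**Lemma 16** *For Gaussian data and every norm, $S_\varrho\le CH_\varrho^{1/3}/\varrho$.*

**Proof of Lemma 16.** Let $\eta>0$ satisfy $\eta^3\ge H_\varrho$. We show that $S_\varrho\le C\eta/\varrho$. We may assume that $\eta\le\varrho/4$.

For $t>0$, the function $g_t$ is positive and analytic, and it vanishes at infinity. Its level sets are therefore null, so $r(Y)$ has no atoms. Choose $m$ with
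$$Pr[r(Y)>m]=Pr[g_m(Y)<\varrho]=\eta.$$

If $r(y)>m$, the shell $B(y,r(y))\setminus B(y,m)$ has probability $\varrho-g_m(y)$. At most $\eta$ of this probability lies outside $\{r\le m\}$. By (3),
$$\mathbf E\big[(\varrho-\eta-g_m(Y))_+\big]\le H_\varrho/2,\qquad\text{and so}\qquad Pr[g_m(Y)<\varrho-2\eta]\le\eta^2.$$

The function $v=\ln(\varrho/g_m)$ is convex, because convolutions of log-concave functions are log-concave (Prékopa, 1973). Since $\ln(\varrho/(\varrho-2\eta))\le4\eta/\varrho$, we have
$$\gamma\{v\le0\}=1-\eta,\qquad\gamma\{v\le4\eta/\varrho\}\ge1-\eta^2.$$
Put $z_0=\Phi^{-1}(1-\eta)$, $z_1=\Phi^{-1}(1-\eta^2)$, and $b=\varrho(z_1-z_0)/(4\eta)$. By (G5), $\gamma\{v\le-a\}\le\Phi(z_0-ba)$ for all $a\ge0$. Since $g_m\le1$,
$$\mathbf E[(g_m-\varrho)_+]\le\mathbf E[(-v)_+]\le\int_0^\infty\Phi(z_0-ba)\,\mathrm da\le\frac{4\eta}{\varrho}\cdot\frac{\sqrt{1+z_0^2}}{z_1-z_0}.$$
The last fraction is bounded for $\eta\in(0,1/4]$, because it is continuous and $z_1/z_0\to\sqrt2$ as $\eta\to0$.

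Also $\mathbf E[(\varrho-g_m)_+]\le\eta$, so $\mathbf E|g_m-\varrho|\le C\eta/\varrho$. Finally, $g_m-g_s$ has constant sign, which gives $\mathbf E|g_m-g_s|=|\mathbf E[g_m]-\varrho|$. Therefore $S_\varrho\le2\,\mathbf E|g_m-\varrho|\le C\eta/\varrho$. ■

The second lemma extends Theorem 3 to sets that are only approximately centered.

**Lemma 17** *Let $B_1,B_2$ be convex bodies, and let $b_i=\int_{B_i}x\,\mathrm d\gamma$. Then*
$$\gamma(B_1\cap B_2)\ge\gamma(B_1)\gamma(B_2)-|b_1|^{1/2}-|b_2|^{1/2}.$$

**Proof of Lemma 17.** See the appendix. ■

**Proof of Theorem 15 (continued).** Write $g=g_s$, $S=S_\varrho$, and $O^0=O^0_\varrho(Y,Y_\tau)$. By (1) and Lemma 17,
$$O^0\ge g(Y)g(Y_\tau)-|\nabla g(Y)|^{1/2}-|\nabla g(Y_\tau)|^{1/2}.$$
By (G1) and (2), $\mathbf E|\nabla g|^2\le\sigma(g)\le S^{1/2}$, so $\mathbf E|\nabla g|^{1/2}\le S^{1/8}$. Moreover, $\mathbf E|g(Y)g(Y_\tau)-\varrho^2|\le2S$. It follows that $\mathbf E[(\varrho^2-O^0)_+]\le4S^{1/8}$.

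Using $|a|=a+2(-a)_+$ and both parts of Lemma 5, we obtain
$$\Omega_{\varrho,\tau}\le2S+\mathbf E|O^0-\varrho^2|\le2S+S^{\tau/2}+8S^{1/8}\le11S^{\tau/8}.$$
Lemma 16 completes the proof. ■

Thus, keeping the expected overlap a fixed amount above chance at noise level $\tau$ requires hubness at least $e^{-O(1/\tau)}$. The maximum norm shows that the exponent in Theorem 15 has the right order.

**Proposition 18** *Consider standard Gaussian data and the norm $\max_i|u_i|$. Fix $\varrho\in(0,1)$ and $\tau\in(0,1/2]$. As $d\to\infty$,*
$$H_\varrho\le d^{-1/6+o(1)},\qquad\mathbf E[O_\varrho(Y,Y_\tau)]-\varrho^2=d^{-\tau/(4-\tau)+o(1)}.$$
*In particular, the exponent $\tau/24$ in Theorem 15 cannot be replaced by $2\tau$.*

**Proof of Proposition 18.** See the appendix. ■

## 5. Relationship with Random Graphs

Angiulli (2018, Section 5) compared the distribution of $k$-occurrences with the degree distributions of Erdős–Rényi graphs and of networks with hubs. In general, nearly equal degrees say little about a graph, which may still have communities or a geometric structure. For norms on Gaussian data, they imply that edges are evenly spread between all large sets. This property is called *quasirandomness* (Chung et al., 1989).

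Define the discrepancy of the neighbor graph by
$$\Delta_\varrho=\sup_{A,B}\Big|Pr[X\in A,\ Y\in B,\ X\in \mathrm{NN}_\varrho(Y)]-\varrho\,Pr[X\in A]\,Pr[Y\in B]\Big|.$$
For a label function $\ell$, let $\hat\ell(y)=\mathbf E[\ell(X)\mid X\in \mathrm{NN}_\varrho(y)]$ be its nearest neighbor estimate.

**Corollary 19** *For Gaussian data in any dimension, every norm, and every $\varrho\in(0,1)$,*
$$H_\varrho/2\le\Delta_\varrho\le C\,(H_\varrho/\varrho^3)^{1/96}.$$
*Moreover, every $\ell$ with $\mathbf E[\ell(X)^2]\le1$ satisfies*
$$\mathbf E\big[(\hat\ell(Y)-\mathbf E[\ell(X)])^2\big]\le C\varrho^{-2}(H_\varrho/\varrho^3)^{1/48}.$$

**Proof of Corollary 19.** For the lower bound, take $A=\{\mathrm N_\varrho>\varrho\}$ and $B=\mathbb R^d$.

Let $W$ be the operator on $L^2(\gamma)$ with kernel $W(y,x)=1[x\in \mathrm{NN}_\varrho(y)]-\varrho$. The kernel of $WW^*$ is $O_\varrho(y,y')-\varrho^2$, which has absolute value at most one. For $\tau=1$ the queries $Y$ and $Y_\tau$ are independent. Hence
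$$\|W\|_{\mathrm{op}}^4\le\|WW^*\|_{\mathrm{HS}}^2\le\Omega_{\varrho,1}.$$
Now $\Delta_\varrho\le\|W\|_{\mathrm{op}}$ and $\hat\ell-\mathbf E[\ell(X)]=W\ell/\varrho$. Both upper bounds follow from Theorem 15. ■

Under a hub-free norm, the estimate $\hat\ell$ is therefore asymptotically constant, even if the labels are chosen to suit the norm. The corollary does not assert that the presence of hubs makes the estimate accurate.

The restriction to norms matters here. The dissimilarity $\psi(u)=-\cos(du_1)$ is hub-free on standard Gaussian data, because $dX_1$ modulo $2\pi$ becomes uniform. Its neighbor graph tends to a geometric graph on a circle, which is not quasirandom.

## 6. Concluding Discussion

On standard Gaussian data, a sequence of symmetric tie-free dissimilarities cannot be translation invariant, robust, and hub-free at once over an interval of levels. Each pair of these properties is attainable:

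| Dissimilarity | Translation invariant | Robust | Hub-free |
|---|---|---|---|
| Euclidean distance | yes | yes | no |
| Maximum norm | yes | no | yes |
| Cosine distance | no | yes | yes |

The second row follows from Proposition 18. The hubness entries in the other rows follow from Theorem 2 and from rotational symmetry. Their robustness entries follow from the bivariate central limit theorem.

The results support the view that spatial centrality produces hubs, well beyond sums over coordinates. They also show that, for Gaussian data, a symmetric method that removes hubs and keeps neighbors robust must use the positions of the points as well as their difference. Minimizing hubness alone over a rich family of norms can select one whose neighbors do not survive noise.

Three questions remain open. Theorem 7 needs an interval of levels and gives no explicit $\delta$, and we do not know whether one level suffices for general dissimilarities. The dissimilarities in Theorem 14 are not norms, so a version of Theorem 15 may still hold for non-Gaussian independent features. Finally, the factor $\varrho^{-3}$ in Theorem 15 limits its use for short lists, and the case of fixed $k$ with $n\to\infty$ requires a different analysis.

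## Appendix A. Proofs

**Proposition 10** *Estimates (4), (5), and (6) hold, and they remain valid with $(Y,Y^\epsilon,-Z)$ in place of $(X,X^\epsilon,Z)$.*

**Proof of Proposition 10.** We begin with a chaining bound. Let $\Lambda$ map bounded Borel functions linearly to random vectors. Suppose that $t\mapsto\Lambda f_t$ is continuous and that
$$\mathbf E|\Lambda f|^2\le K^2\sum_k(2/3)^kw_k(f).\tag{9}$$
By (G2), the right side is at most $K^2\|f\|_{5/3}^2$.

An increment of $f_t$ over a dyadic interval of length $2^{-i}$ is the indicator of a set of measure $2^{-i}$. Its image under $\Lambda$ thus has $L^2$ norm at most $K2^{-3i/5}$. The largest of the $2^i$ images has expected length at most $2^{i/2}K2^{-3i/5}=K2^{-i/10}$. Summing over $i>j$ and using continuity gives
$$\mathbf E\sup_{t\in[0,1)}|\Lambda f_t-\Lambda f_{[t]_j}|\le CK2^{-j/10}.\tag{10}$$
Since $f_0=0$ almost everywhere, the case $j=0$ gives $\mathbf E\sup_t|\Lambda f_t|\le CK$.

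Write $g=T_{1/\sqrt2}f$, and consider the three maps
$$\Lambda_0f=(g(X),\nabla g(X)),$$
$$\Lambda_1f=\big(g(X^\epsilon)-g(X),\ \nabla g(X^\epsilon)-\nabla g(X)\big),$$
$$\Lambda_2f=g(X^\epsilon)-g(X)-\tfrac\epsilon{\sqrt2}\langle\nabla g(X),Z\rangle.$$
For each of them, continuity in $t$ follows from (1) and the absence of ties.

Rotation of $(U,Z)$ by the angle $\epsilon$ acts unitarily on functions of $(U,V,Z)$ and preserves each Hermite degree. On degree $k$, its action is a trigonometric polynomial of degree at most $k$ in $\epsilon$, so its generator has norm at most $k$. Its Taylor remainders after the constant and linear terms therefore have operator norms at most $k\epsilon$ and $k^2\epsilon^2/2$. By (G1) and the orthogonality of different degrees,
$$\mathbf E|\Lambda_if|^2\le\epsilon^{2i}\sum_k(1+k)^42^{-k}w_k(f),\qquad i=0,1,2.$$
Thus $\Lambda_i$ satisfies (9) with $K=C\epsilon^i$.

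By (10), estimates (4)–(6) hold with $g_t$ in place of $h_t$. We also obtain $\sup_t|g_t(X^\epsilon)-g_t(X)|=O_P(\epsilon)$.

By (2), the pair $(h_t,\nabla h_t)=(\chi(g_t),\chi'(g_t)\nabla g_t)$ is a Lipschitz function of $(g_t,\nabla g_t)$, with an absolute constant. This proves (4) and (5). For (6), Taylor's formula for $\chi$ adds an error of at most $\frac12\sup_t|g_t(X^\epsilon)-g_t(X)|^2=O_P(\epsilon^2)$.

Replacing $(U,Z)$ by $(-U,-Z)$ gives the statements for $Y$. ■

**Lemma 17** *Let $B_1,B_2$ be convex bodies, and let $b_i=\int_{B_i}x\,\mathrm d\gamma$. Then $\gamma(B_1\cap B_2)\ge\gamma(B_1)\gamma(B_2)-|b_1|^{1/2}-|b_2|^{1/2}$.*

**Proof of Lemma 17.** Let $B$ be a convex body, and put $b=\int_Bx\,\mathrm d\gamma$. We construct a convex set $B'\subseteq B$ with $\int_{B'}x\,\mathrm d\gamma=0$, such that $B\setminus B'\subseteq\{x:\langle e,x\rangle\ge0\}$ for some unit vector $e$.

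If the origin is not interior to $B$, take $B'=\emptyset$ and use a separating hyperplane. Otherwise, consider the function
$$\theta\mapsto\int_B\min(\langle\theta,x\rangle,1)\,\mathrm d\gamma.$$
It is differentiable, and it tends to $-\infty$ as $|\theta|\to\infty$. At a maximizer $\theta$, its gradient $\int_{B\cap\{\langle\theta,x\rangle\le1\}}x\,\mathrm d\gamma$ vanishes. Take $B'=B\cap\{\langle\theta,x\rangle\le1\}$.

Let $p=\gamma(B\setminus B')$. The density of $\langle e,X\rangle$ is at most $1/\sqrt{2\pi}$, so
$$|b|\ge\int_{B\setminus B'}\langle e,x\rangle\,\mathrm d\gamma\ge\int_0^\infty\big(p-a/\sqrt{2\pi}\big)_+\,\mathrm da\ge p^2.$$

Apply this construction to $B_1$ and $B_2$. By Theorem 3, which is trivial if one of the sets is empty,
$$\gamma(B_1\cap B_2)\ge\gamma(B_1')\gamma(B_2')\ge\gamma(B_1)\gamma(B_2)-|b_1|^{1/2}-|b_2|^{1/2}.$$
■

**Proposition 18** *For the maximum norm on standard Gaussian data, fixed $\varrho\in(0,1)$, and fixed $\tau\in(0,1/2]$, we have $H_\varrho\le d^{-1/6+o(1)}$ and $\mathbf E[O_\varrho(Y,Y_\tau)]-\varrho^2=d^{-\tau/(4-\tau)+o(1)}$. The exponent in Theorem 15 cannot be replaced by $2\tau$.*

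**Proof of Proposition 18.** The function $f_s$ is the indicator of a cube $[-z,z]^d$. The probability $p=2(1-\Phi(z))$ satisfies $(1-p)^d=\varrho$. Hence $p\sim\ln(1/\varrho)/d$ and $z^2\sim2\ln d$.

Two standard normal variables with fixed correlation $\lambda\in(0,1)$ both exceed $z$ in absolute value with probability
$$p_\lambda=\exp\Big(-\frac{(1+o(1))z^2}{1+\lambda}\Big)=d^{-2/(1+\lambda)+o(1)}.$$
Since $p^2=o(p_\lambda)$ and $dp_\lambda\to0$,
$$\mathbf E[f_s\,T_\lambda f_s]-\varrho^2=(1-2p+p_\lambda)^d-(1-p)^{2d}=d^{-(1-\lambda)/(1+\lambda)+o(1)}.$$

For $\lambda=1/2$, the left side equals $\sigma^2(g_s)$. Therefore $H_\varrho\le2S_\varrho\le2\sigma(g_s)=d^{-1/6+o(1)}$.

For $\lambda=1-\tau/2$, we obtain $\mathbf E[O^0_\varrho(Y,Y_\tau)]-\varrho^2=d^{-\tau/(4-\tau)+o(1)}$. Because $\tau/(4-\tau)\le2\tau/7<1/6$, the error $2S_\varrho$ in Lemma 5(i) is negligible. This proves the formula for the overlap.

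Finally, $\Omega_{\varrho,\tau}\ge d^{-2\tau/7-o(1)}$, whereas $H_\varrho^{2\tau}\le d^{-\tau/3+o(1)}$. The second quantity is of smaller order than the first. ■
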